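# A Short Proof of Local Convergence of the Augmented Lagrangian Method in Nonlinear Semidefinite Optimization under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Sun, Zhang and Wu on the augmented Lagrangian method for nonlinear semidefinite programs. The setting is theirs: a strictly complementary Karush-Kuhn-Tucker pair at which the Hessian of the Lagrangian is positive definite on the critical subspace. For a large penalty parameter $\tau$ and a nearby multiplier estimate, the subproblem has a unique local solution, and one step multiplies the distance to the multiplier set by $O(1/\tau)$. The corresponding estimate for the distance to the given multiplier follows under their additional boundedness hypothesis, or whenever that multiplier is unique. The proof uses neither a derivative of the matrix projection nor an implicit function theorem.

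**Key words:** semidefinite programming, augmented Lagrangian, strict complementarity, error bound.

## 1 Introduction

In nonlinear programming, the method of multipliers alternates between minimizing an augmented Lagrangian and updating a multiplier estimate. Near a sufficiently regular solution it converges linearly, with a ratio inversely proportional to the penalty parameter [2]. We are concerned with the same phenomenon for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\succeq 0. \tag{1.1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathcal S^m$ are twice continuously differentiable, and $\mathcal S^m$ is the space of symmetric $m\times m$ matrices with inner product $A\bullet B=\mathrm{Tr}(AB)$. The Lagrangian of (1.1) is $L(x,U)=f(x)-U\bullet C(x)$, and its augmented Lagrangian is

$$F(x,U,\tau)=f(x)+\frac1{2\tau}\Big(\|[U-\tau C(x)]_+\|^2-\|U\|^2\Big),\qquad \tau>0, \tag{1.2}$$

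where $[\cdot]_+$ is the projection onto the positive semidefinite cone.

Sun, Zhang and Wu [11, Theorem 11] established local solvability of the subproblems and an $O(1/\tau)$ error estimate, under assumptions recalled in Sections 2.1 and 3. They compute the Hessian of $F$ from the derivative of $[\cdot]_+$, apply the implicit function theorem, and integrate the derivative of the solution map. Sun, Sun and Zhang [10] obtained the rate under nondegeneracy and the strong second order condition, using semismooth analysis of the projection. They also treated the strictly complementary case directly. Kanzow and Steck [6] derived the rate from an error bound for cone reducible constraints, assuming second order sufficiency and the strict Robinson condition. Nonunique multipliers were handled by Fernández and Solodov [3] for nonlinear programs. Extensions covering (1.1) rest on uniform second order expansions of a Moreau envelope (Wang and Ding [12]), on second subderivatives (Hang and Sarabi [5]), or on strong variational sufficiency (Rockafellar [9]; Wang, Ding, Zhang and Zhao [13]). Related error bounds are studied by Zheng and Ding [14]. These later works cover situations that we do not, notably the failure of strict complementarity.

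Our purpose is to prove the whole theorem of [11] without this machinery. The plan of combining quadratic growth with an error bound is that of [3, 5, 12], and the passage from an error bound to the rate is as in [3, 6]. The simplification lies in how the two ingredients are obtained.

- *Growth.* We bound $F$ from below by the ordinary Lagrangian at the explicit trial multiplier $V-\rho V(C(y)-C(x))V$. This one choice yields both existence and uniqueness for the subproblem. We are not aware of an earlier use of it for this purpose.
- *Error bound.* We measure complementarity by the smooth product $VC(x)$, so that only the kernel of one linear map is needed. That kernel computation is familiar from interior point methods [1, 7] and sensitivity analysis [4].

The only tools are the spectral theorem, Taylor's formula, compactness, and the nonexpansiveness of a projection.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of an $m\times m$ matrix or of one of its blocks, and otherwise the operator norm. Open and closed balls are written $B$ and $\bar B$. The vector $\mathrm{vec}\,W$ lists the columns of $W$, and $\partial C(x)/\partial x$ is the $m^2\times n$ Jacobian of $\mathrm{vec}\,C(x)$.

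Section 2 states the assumptions and proves the two ingredients. Section 3 deduces the theorem and the local convergence of the algorithm.

## 2 Properties of $F(x,U,\tau)$ and $L(x,U)$

### 2.1 Standing assumptions

The following conditions, taken from [11], are in force throughout. We write $C^*=C(x^*)$, $J=\nabla C(x^*):\mathbf R^n\to\mathcal S^m$, and $J^T$ for the adjoint of $J$.

**Assumptions.**

(i) The point $x^*$ is a local minimizer of (1.1).

(ii) Robinson's condition holds: $C^*+Jh\succ0$ for some $h$.

(iii) The matrix $U^*$ is a strictly complementary Lagrange multiplier at $x^*$:
$$\nabla_xL(x^*,U^*)=0,\quad U^*\succeq0,\quad U^*C^*=0,\quad \operatorname{rank}U^*+\operatorname{rank}C^*=m.$$

(iv) The matrix $H=\nabla^2_{xx}L(x^*,U^*)$ is positive definite on $\mathcal C(x^*)=\{d\mid E^T(Jd)E=0\}$, where the columns of $E$ form a basis of $\ker C^*$.

From (i) and (ii) we shall use only that $C^*\succeq0$.

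The matrices $U^*$ and $C^*$ commute. By (iii), in a suitable orthonormal basis,

$$U^*=\begin{bmatrix}\Gamma_1&0\\0&0\end{bmatrix},\qquad C^*=\begin{bmatrix}0&0\\0&\Gamma_2\end{bmatrix},\qquad \Gamma_1\succ0,\ \Gamma_2\succ0, \tag{2.1}$$

where one of the two blocks may be empty. Block subscripts refer to this partition. Thus $\mathcal C(x^*)=\{d\mid (Jd)_{11}=0\}$, and $[U^*-\tau C^*]_+=U^*$ for every $\tau>0$.

Define

$$\Phi(x,V)=\big(\nabla_xL(x,V),\,VC(x)\big)\in\mathbf R^n\times\mathbf R^{m\times m},\qquad \mathcal M=\{V\in\mathcal S^m\mid\Phi(x^*,V)=0\}.$$

The set $\mathcal M$ is an affine space containing $U^*$, and its positive semidefinite members are the Lagrange multipliers at $x^*$. Each $V\in\mathcal M$ has the form $\operatorname{diag}(V_{11},0)$, so it is positive semidefinite when it is close to $U^*$. Hence $\mathcal M$ coincides with the multiplier set near $U^*$. In particular, $\mathcal M=\{U^*\}$ exactly when the multiplier is unique.

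### 2.2 The first order behavior of $F(x,U,\tau)$

For fixed $U\in\mathcal S^m$ and $\tau>0$, abbreviate $F(x)=F(x,U,\tau)$ and put

$$V(x)=[U-\tau C(x)]_+,\qquad S(x)=C(x)+\tau^{-1}(V(x)-U).$$

Since $\tau S(x)=[\tau C(x)-U]_+$, both matrices are positive semidefinite and $V(x)S(x)=0$. The next lemma is a form of the classical proximal description of the augmented Lagrangian; compare [8].

**Lemma 1** *For every $W\in\mathcal S^m$,*

$$F(x)=L(x,W)+W\bullet S(x)+\frac1{2\tau}\Big(\|W-V(x)\|^2-\|W-U\|^2\Big). \tag{2.2}$$

*If $W\succeq0$ and $WS(x)=0$, then for every $y$,*

$$F(y)-F(x)\ge L(y,W)-L(x,W)-\frac1{2\tau}\|W-V(x)\|^2. \tag{2.3}$$

*Moreover, $F$ is differentiable, with $\nabla F(x)=\nabla_xL(x,V(x))$.*

**Proof.** On expanding the right side of (2.2), the terms containing $W$ cancel and (1.2) remains. Subtracting (2.2) at $x$ from (2.2) at $y$ and dropping two nonnegative terms gives (2.3).

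Now use (2.3) with $W=V(x)$, and again with $x$ and $y$ exchanged:

$$L(y,V(x))-L(x,V(x))\le F(y)-F(x)\le L(y,V(y))-L(x,V(y)).$$

Since $V(\cdot)$ is continuous, both bounds equal $\nabla_xL(x,V(x))^T(y-x)+o(\|y-x\|)$ as $y\to x$. □

### 2.3 Two consequences of the second order condition

In this subsection, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over the points considered. The first result replaces the analysis of the Hessian of $F$.

**Proposition 2** *There are $\sigma>0$ and $K\ge1$ such that the following holds for all small $\eta>0$. Let $x,y\in\bar B(x^*,\eta)$ and $V\in\bar B(U^*,\eta)$, with $V\succeq0$ and $\nabla_xL(x,V)=0$. Then there is $W\succeq0$ with $\ker V\subseteq\ker W$ and*

$$\|W-V\|\le K\|y-x\|,\qquad L(y,W)-L(x,W)\ge\sigma\|y-x\|^2. \tag{2.4}$$

**Proof.** Let $q_V(D)=(VDV)\bullet D=\|V^{1/2}DV^{1/2}\|^2$. By (2.1), $q_{U^*}(Jd)$ vanishes only for $d\in\mathcal C(x^*)$. The open sets $\{d\mid \frac12d^THd+\rho\, q_{U^*}(Jd)>0\}$ increase with $\rho>0$, and by (iv) they cover the unit sphere. One of them therefore contains the sphere (this is the Finsler-Debreu argument). So we can fix $\rho,\sigma>0$ with

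$$\tfrac12d^THd+\rho\,q_{U^*}(Jd)\ge2\sigma\|d\|^2\qquad\text{for all }d. \tag{2.5}$$

Put $d=y-x$ and $D=C(y)-C(x)=Jd+o(1)\|d\|$, and take

$$W=V-\rho VDV=V^{1/2}\big(I-\rho V^{1/2}DV^{1/2}\big)V^{1/2}.$$

Then $\ker V\subseteq\ker W$. For small $\eta$ we have $W\succeq0$, because $D=o(1)$, and $\|W-V\|\le\rho\|V\|^2\|D\|\le K\|d\|$ with a fixed $K\ge1$. Since $\nabla_xL(x,V)=0$, Taylor's formula gives

$$\begin{aligned}L(y,W)-L(x,W)&=L(y,V)-L(x,V)+\rho\,q_V(D)\\&=\tfrac12d^THd+\rho\,q_{U^*}(Jd)+o(1)\|d\|^2.\end{aligned}$$

By (2.5), this is at least $\sigma\|d\|^2$ for small $\eta$. □

The second result replaces the differentiation of the solution map.

**Proposition 3** *There is $\kappa>0$ such that, for all small $\eta>0$ and all $x\in\bar B(x^*,\eta)$ and $V\in\bar B(U^*,\eta)$,*

$$\|x-x^*\|+\operatorname{dist}(V,\mathcal M)\le\kappa\|\Phi(x,V)\|. \tag{2.6}$$

**Proof.** The map $\Phi$ is continuously differentiable, and its derivative at $(x^*,U^*)$ is

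$$T(d,W)=\big(Hd-J^TW,\ WC^*+U^*(Jd)\big).$$

Suppose $T(d,W)=0$ and write $D=Jd$. By (2.1), the second component reads

$$\begin{bmatrix}\Gamma_1D_{11}&W_{12}\Gamma_2+\Gamma_1D_{12}\\0&W_{22}\Gamma_2\end{bmatrix}=0.$$

Hence $D_{11}=0$, $W_{22}=0$ and $W_{12}=-\Gamma_1D_{12}\Gamma_2^{-1}$. So $d\in\mathcal C(x^*)$, and the first component gives

$$d^THd=W\bullet D=-2\|\Gamma_1^{1/2}D_{12}\Gamma_2^{-1/2}\|^2\le0.$$

By (iv), $d=0$. Since $T(0,W)=\Phi(x^*,U^*+W)$ for every $W$, we conclude that $\ker T=\{0\}\times(\mathcal M-U^*)$.

Let $\bar V$ be the orthogonal projection of $V$ onto $\mathcal M$, so that $\|\bar V-U^*\|\le\eta$. The vector $z=(x-x^*,V-\bar V)$ is orthogonal to $\ker T$. Thus $\|Tz\|\ge\gamma\|z\|$, where $\gamma>0$ depends only on $T$. On the other hand,

$$\Phi(x,V)=\Phi(x,V)-\Phi(x^*,\bar V)=Tz+o(1)\|z\|.$$

Therefore $\|\Phi(x,V)\|\ge\frac\gamma2\|z\|$ for small $\eta$, which proves (2.6). □

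## 3 The augmented Lagrangian iteration and its local convergence

We consider the local form of the method.

**Algorithm**

Step 0. Choose $\tau>0$, $\epsilon>0$ and $U^0\in\mathcal S^m$. Put $k=0$.

Step 1. Let $x^k$ minimize $F(\cdot,U^k,\tau)$ over $B(x^*,\epsilon)$.

Step 2. Put $U^{k+1}=[U^k-\tau C(x^k)]_+$, increase $k$ by one, and return to Step 1.

The error estimate in [11] has one more hypothesis. With $\hat x(U,\tau)$ the solution of the subproblem, it asks for a bound $\mu$ on $\|A(U,\tau)^{-1}\|$, for $U$ near $U^*$ and large $\tau$, where

$$A(U,\tau)=\begin{bmatrix}\ \ast&-\big(\partial C(\hat x(U,\tau))/\partial x\big)^T\\ \ \ast&-\tau^{-1}I_{m^2}\end{bmatrix}.$$

Our argument holds whatever the blocks marked $\ast$ are, and it needs the bound only at $U=U^*$.

**Theorem 4** *Under Assumptions (i)-(iv) there are constants $\tau_0,\eta,\ell,c_0>0$ such that the following holds for every $\epsilon\in(0,\eta]$, every $\tau\ge\tau_0$ and every $U\in B(U^*,\epsilon/5)$.*

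**(a)** *The function $F(\cdot,U,\tau)$ has exactly one minimizer $\hat x=\hat x(U,\tau)$ over $B(x^*,\epsilon)$. If $\epsilon\le\eta/(1+\ell\tau)$, then $\hat x$ is also the only solution of $\nabla_xF(x,U,\tau)=0$ in this ball.*

**(b)** *With $\hat U=[U-\tau C(\hat x)]_+$,*

$$\|\hat U-U\|\le4\operatorname{dist}(U,\mathcal M), \tag{3.1}$$

$$\|\hat x-x^*\|+\operatorname{dist}(\hat U,\mathcal M)\le c_0\tau^{-1}\operatorname{dist}(U,\mathcal M). \tag{3.2}$$

**(c)** *The estimates*

$$\|\hat x-x^*\|\le c\tau^{-1}\|U-U^*\|,\qquad\|\hat U-U^*\|\le c\tau^{-1}\|U-U^*\| \tag{3.3}$$

*hold with $c=c_0$ if $U^*$ is the only Lagrange multiplier at $x^*$. They hold with $c=\max\{c_0,5\mu\}$ if $\|A(U^*,\tau)^{-1}\|\le\mu$.*

Theorem 11 of [11] asserts both conclusions of (a), and (3.3) under the bound on $A^{-1}$, for $\tau$ in some interval $[\tau_1,\tau_2]$ and $U$ in some ball $B(U^*,\delta)$. Theorem 4 gives this for every interval with $\tau_0\le\tau_1<\tau_2$: take $\epsilon=\eta/(1+\ell\tau_2)$ and $\delta=\epsilon/5$.

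**Proof.** Fix $\eta$ so small that Propositions 2 and 3 apply and all members of $\mathcal M\cap\bar B(U^*,\eta)$ are positive semidefinite. Let $\ell>0$ be a Lipschitz constant of $C$ on $\bar B(x^*,\eta)$, and put $\tau_0=2K^2/\sigma$. Let $\bar U$ be the orthogonal projection of $U$ onto $\mathcal M$, and let $a=\|U-\bar U\|$. Both $a$ and $\|\bar U-U^*\|$ are at most $\|U-U^*\|$.

**(a)** Let $\hat x$ be any minimizer of $F$ over the compact ball $\bar B(x^*,\eta)$. Put $s=\|\hat x-x^*\|$ and $\hat U=V(\hat x)$. Take $W$ from Proposition 2 with $(x,y,V)=(x^*,\hat x,\bar U)$. From $\bar UC^*=0$ we get $WC^*=0$, so (2.4) yields

$$L(\hat x,W)\ge f(x^*)+\sigma s^2,\qquad\|W-U\|\le Ks+a.$$

Identity (2.2) at $x^*$, with the matrix $V(x^*)$, gives $F(x^*)\le L(x^*,V(x^*))\le f(x^*)$. The same identity at $\hat x$, with the matrix $W$, then gives

$$f(x^*)\ge F(\hat x)\ge f(x^*)+\sigma s^2+\frac1{2\tau}\Big(\|W-\hat U\|^2-\|W-U\|^2\Big).$$

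Since $2\tau\sigma\ge4K^2$, it follows that

$$(2Ks)^2+\|W-\hat U\|^2\le\|W-U\|^2\le(Ks+a)^2.$$

Hence $Ks\le a$ and $\|W-\hat U\|\le\|W-U\|\le2a$. Consequently,

$$s\le a<\epsilon,\qquad\|\hat U-U\|\le4a,\qquad\|\hat U-U^*\|\le5\|U-U^*\|<\eta. \tag{3.4}$$

In particular, $\hat x\in B(x^*,\epsilon)$ and $\nabla F(\hat x)=0$.

Next let $x\in B(x^*,\epsilon)$ be any point with $\nabla F(x)=0$ and $\|V(x)-U^*\|\le\eta$. By Lemma 1, Proposition 2 applies to $V=V(x)$ and any $y\in\bar B(x^*,\eta)$. The resulting $W$ satisfies $WS(x)=0$, so (2.3) and (2.4) give

$$F(y)-F(x)\ge\Big(\sigma-\frac{K^2}{2\tau}\Big)\|y-x\|^2\ge\frac{3\sigma}4\|y-x\|^2.$$

Thus any such $x$ is the unique minimizer of $F$ over $\bar B(x^*,\eta)$. By (3.4), $\hat x$ is such a point, which proves the first assertion.

If $\epsilon\le\eta/(1+\ell\tau)$, every stationary point $x\in B(x^*,\epsilon)$ is also such a point, because

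$$\|V(x)-U^*\|=\big\|[U-\tau C(x)]_+-[U^*-\tau C^*]_+\big\|\le(1+\ell\tau)\epsilon\le\eta.$$

It therefore equals $\hat x$.

**(b)** Inequality (3.1) is contained in (3.4). The equations $\nabla F(\hat x)=0$ and $\hat US(\hat x)=0$ say that

$$\Phi(\hat x,\hat U)=\big(0,\ \tau^{-1}\hat U(U-\hat U)\big).$$

Proposition 3 and (3.4) now give (3.2) with $c_0=4\kappa(\|U^*\|+\eta)$.

**(c)** The first estimate in (3.3) follows from (3.2), and so does the second if $\mathcal M=\{U^*\}$. It remains to treat the case where $\mathcal M\ne\{U^*\}$ and $\|A(U^*,\tau)^{-1}\|\le\mu$.

Choose a nonzero $N\in\mathcal M-U^*$. Then $(\partial C(x^*)/\partial x)^T\mathrm{vec}\,N=J^TN=0$. Also $\hat x(U^*,\tau)=x^*$ by (3.2). Hence

$$A(U^*,\tau)\begin{bmatrix}0\\ \mathrm{vec}\,N\end{bmatrix}=-\tau^{-1}\begin{bmatrix}0\\ \mathrm{vec}\,N\end{bmatrix}, \tag{3.5}$$

so $\mu\ge\tau$. By (3.4), $\|\hat U-U^*\|\le5\|U-U^*\|\le5\mu\tau^{-1}\|U-U^*\|$. □

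**Remark 5** *Under Assumptions (i)-(iv), uniqueness of the multiplier is necessary as well as sufficient for (3.3) to hold with one constant for all large $\tau$. Indeed, if $U\in\mathcal M\setminus\{U^*\}$ is close to $U^*$, then $\hat U=U$ by (3.1), and (3.3) fails once $\tau>c$. The bound on $A^{-1}$ is less suited to unbounded ranges of $\tau$. For $m\ge2$ it can hold only on a bounded range, since (3.5) is also true for every skew-symmetric $N$.*

Convergence of the algorithm needs neither of the additional hypotheses in (c).

**Corollary 6** *Let Assumptions (i)-(iv) hold, and run the algorithm with $\epsilon=\eta$, $\tau\ge\max\{\tau_0,2c_0\}$ and $\|U^0-U^*\|<\eta/45$. Then the iterates are well defined, $U^k$ converges to a Lagrange multiplier at $x^*$, and*

$$\|x^k-x^*\|+\operatorname{dist}(U^{k+1},\mathcal M)\le(c_0/\tau)^{k+1}\operatorname{dist}(U^0,\mathcal M).$$

**Proof.** Write $a_k=\operatorname{dist}(U^k,\mathcal M)$. If $U^0,\dots,U^k$ lie in $B(U^*,\eta/5)$, Theorem 4 gives $a_{j+1}\le a_j/2$ and $\|U^{j+1}-U^j\|\le4a_j$ for $j\le k$. Therefore

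$$\|U^{k+1}-U^*\|\le\|U^0-U^*\|+8a_0\le9\|U^0-U^*\|<\eta/5.$$

By induction, Theorem 4 applies at every step, and the stated bound follows from (3.2). The increments of $U^k$ are summable, so $U^k$ converges. Its limit is positive semidefinite and lies in $\mathcal M$. □

## References

[1] Alizadeh, F., Haeberly, J.-P.A. and Overton, M.L., (1998) *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8:746-768.

[2] Bertsekas, D.P., (1982) *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press.

[3] Fernández, D. and Solodov, M.V., (2012) *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22:384-407.

[4] Freund, R.W., Jarre, F. and Vogelbusch, C.H., (2007) *Nonlinear semidefinite programming: sensitivity, convergence, and an application in passive reduced-order modeling*, Math. Program., 109:581-611.

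[5] Hang, N.T.V. and Sarabi, E., (2023) *Convergence of augmented Lagrangian methods for composite optimization problems*, arXiv:2307.15627.

[6] Kanzow, C. and Steck, D., (2019) *Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization*, Math. Program., 177:425-438.

[7] Kruk, S., Muramatsu, M., Rendl, F., Vanderbei, R.J. and Wolkowicz, H., (2001) *The Gauss-Newton direction in semidefinite programming*, Optim. Methods Softw., 15:1-28.

[8] Rockafellar, R.T., (1976) *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1:97-116.

[9] Rockafellar, R.T., (2023) *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Program., 199:375-420.

[10] Sun, D., Sun, J. and Zhang, L., (2008) *The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming*, Math. Program., 114:349-391.

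[11] Sun, J., Zhang, L.-W. and Wu, Y., *Some properties of the augmented Lagrangian in nonlinear semidefinite optimization*, manuscript. Journal version: J. Optim. Theory Appl., 129 (2006):437-456. Theorem numbers refer to the manuscript.

[12] Wang, S. and Ding, C., (2021) *Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming*, arXiv:2110.10594.

[13] Wang, S., Ding, C., Zhang, Y. and Zhao, X., (2022) *Strong variational sufficiency for nonlinear semidefinite programming and its implications*, arXiv:2210.04448.

[14] Zheng, X. and Ding, C., (2026) *Joint error bounds and quadratic growth in nonlinear semidefinite programming*, arXiv:2612.26632.
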